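# Near-Optimal Bounds for Distribution-Free Testing of Junta Isomorphism and Circuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors in $k$, the worst-case query complexity of testing isomorphism to a given $k$-junta on $n$ variables in the distribution-free setting. For every fixed $\epsilon\in(0,1/2)$ and every $n\ge k^2$, it is $\tilde\Theta(k\min\{k,\log n\})$ for adaptive testers with two-sided error. In high dimension the complexity is therefore quadratic, although $\tilde O(k)$ queries suffice under the uniform distribution and also suffice for distribution-free junta testing. For fixed $\epsilon\in(0,1/2)$ and $n\ge s^2$, we likewise show that testing whether a function has a fan-in-two circuit of size $s$ takes $\tilde\Theta(s\min\{s,\log n\})$ queries. The lower bounds show that the cost of reading the hidden relevant bits of each sample cannot in general be amortized.

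## 1 Introduction

A Boolean function is a $k$-junta if at most $k$ of its variables are relevant. Much of the interest in junta testing comes from its applications. Fischer et al. [FKR+04] used it to test whether $f$ is *isomorphic* to a given $k$-junta, that is, equal to it after a permutation of the variables. Diakonikolas et al. [DLM+07] developed this idea into *testing by implicit learning*. The tester confines each relevant variable to a block, extracts the values of these variables on random examples, and runs a learning algorithm without ever finding the variables themselves.

Under the uniform distribution, these applications cost about as much as junta testing. For constant $\epsilon$, junta testing takes $\Theta(k\log k)$ queries [Bla09, Sağ18]. Isomorphism to any $k$-junta can be tested with $O(k\log k)$ queries, and $\Omega(k)$ are necessary in the worst case [ABC+13]. The reason is that, after preprocessing, one query produces one example for the learner [CGM11]. The same method tests fan-in-two circuits of size $s$ with $O(s\log s)$ queries.

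In the distribution-free setting [GGR98], distance is measured under an unknown distribution from which the tester receives samples. Liu et al. [LCS+19] gave an $\tilde O(k^2)/\epsilon$-query junta tester, which spends queries on every relevant block for every sample. Bshouty [Bsh19] obtained $\tilde O(k/\epsilon)$ with two-sided error. Zhang [Zha19] proposed storing and reusing the outcomes of literal location to reach this bound with one-sided error. (The latest version of that paper proves near-linear bounds for small $\epsilon$, and for functions symmetric in their relevant variables.) Distribution-free implicit learning [Bsh20], however, still pays about $k$ queries per example.

Zhang motivates junta testing by these applications and asks whether the distribution-free setting is significantly harder than the uniform one. We ask this question for the applications themselves. Can the cost per example be amortized, so that isomorphism and circuit size also have near-linear distribution-free testers?

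We show that it cannot. Polynomial distribution-free lower bounds are known for classes such as conjunctions [GS09, CX16], but they are sublinear in the number of relevant variables. To our knowledge, no lower bound polynomially larger than the uniform one was known for adaptive testers for either of our problems.

### 1.1 Our Main Results

For $g:\{0,1\}^k\to\{0,1\}$, let $\mathrm{Iso}_n(g)$ consist of the functions $g(x_{i_1},\dots,x_{i_k})$ with distinct $i_1,\dots,i_k\in[n]$. Let $\mathrm{Size}_n(s)$ consist of the functions on $n$ variables computed by circuits with at most $s$ gates of fan-in two. All testers may be adaptive and have two-sided error.

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. For every sufficiently large $k$ there is $g:\{0,1\}^k\to\{0,1\}$ such that, for every $n\ge k^2$, every distribution-free tester for $\mathrm{Iso}_n(g)$ has query complexity*
$$\Omega\left(\frac{k}{\log k}\cdot\min\Big\{\log n,\ \frac{k}{\log k}\Big\}\right).$$

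**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $A>1$. There is a constant $C$ such that the following holds for all sufficiently large $k$, all $s$ with $Ck\log k\le s\le k^A$, and all $n\ge k^2$. If $\mathcal C\subseteq \mathrm{Size}_n(s)$ contains every $k$-junta in $\mathrm{Size}_n(s)$, then every distribution-free tester for $\mathcal C$ has query complexity*
$$\Omega\left(\frac{k}{\log k}\cdot\min\Big\{\log n,\ \frac{s}{\log^2 k}\Big\}\right).$$

Both bounds hold even if the input is promised to be a $k$-junta and the tester is given disjoint blocks that isolate its variables. They are matched by learning-based testers.

**Theorem 3.** *Let $k\ge2$, and let $\mathcal C$ be a class of $k$-juntas on $n$ variables that is a union of $M$ isomorphism classes. Put $N=\Theta((k\log(k/\epsilon)+\log M)/\epsilon)$. Then $\mathcal C$ has a distribution-free tester with query complexity*
$$O\big(\min\{kN\log(kN),\ (k\log n+\log M)/\epsilon\}\big).$$

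**Corollary 4.** *For fixed $\epsilon\in(0,1/2)$, the distribution-free query complexity is:*

1. *$\tilde\Theta(k\min\{k,\log n\})$ for isomorphism to a worst-case $k$-junta, if $n\ge k^2$;*
2. *$\tilde\Theta(s\min\{s,\log n\})$ for $\mathrm{Size}_n(s)$, if $n\ge s^2$;*
3. *$\tilde\Theta(ks)$ for the $k$-juntas in $\mathrm{Size}_n(s)$, if $k,s$ are as in Theorem 2 and $n\ge2^s$.*

The tilde hides powers of $\log k$ or $\log s$, never of $\log n$. For items 2 and 3, note that $\mathrm{Size}_n(s)$ consists of $(s+1)$-juntas and has $2^{O(s\log s)}$ isomorphism classes. The lower bound in item 2 is Theorem 2 with $k=\Theta(s/\log s)$.

In particular, for $k^2\le n\le 2^{k/\log k}$, the isomorphism tester that only checks consistency with $O(k\log n)$ samples is optimal up to a factor $O(\log k)$.

Table 1: Worst-case query complexity for constant $\epsilon$ and sufficiently large $n$

| Property | Uniform | Distribution-free |
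|---|---|---|
| $k$-junta | $\Theta(k\log k)$ [Bla09, Sağ18] | $\tilde\Theta(k)$ [Bsh19] |
| Isomorphism to a $k$-junta | $\tilde\Theta(k)$ [ABC+13] | $\tilde\Theta(k^2)$, this work |
| Fan-in-two circuit size $s$ | $\tilde O(s)$ via [CGM11] | $\tilde\Theta(s^2)$, this work |

### 1.2 Technical Overview

Our functions are indicators of a sparse set $G\subseteq\{0,1\}^k$, applied to $k$ hidden coordinates. Half of the samples are positive. The hidden bits of the positive samples form a matrix whose rows lie in $G$. The proof has three parts.

First, the tester cannot find new elements of $G$. Thus a query only reveals whether its hidden bits coincide with some row. We simulate such a query by splitting the set of possible hidden coordinates into $k+1$ product sets.

Second, $G$ has small spectral norm across the two halves of the variables. We split each product set further into rectangles on which a few rows are completely determined and the others have high entropy. After $q$ queries, typically only $O(q\log k/k)$ rows are determined. Requiring the other rows to lie in $G$ barely changes the probability of a rectangle.

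Third, we draw $G$ so that its values on any $d$ typical points are nearly independent. The determined rows then reveal nothing until there are $d$ of them, which forces $q=\Omega(kd/\log k)$. A randomly permuted copy of one fixed set achieves $d=\Theta(k/\log k)$.

The use of communication arguments in testing goes back to [BBM12]. The decomposition in the second part adapts the blockwise-density method of query-to-communication lifting [GLM+16, KMR17, GPW17, CFK+21]. We cannot apply a lifting theorem directly, because the oracle computes a function of both halves, and because for moderate $n$ the matrix has far less entropy than a uniform matrix. The near-independence of a permuted random function is an idea from [ABC+13].

## 2 Preliminaries

Logarithms are base two. We write $\mathrm{dist}_{\mathcal D}(f,h)=\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]$.

**Definition 1** (Distribution-free tester). A tester for a class $\mathcal C$ may query $f$ and draw labeled samples $(x,f(x))$ with $x\sim\mathcal D$. For every $\mathcal D$, it must accept with probability at least $2/3$ if $f\in\mathcal C$. It must reject with probability at least $2/3$ if $\mathrm{dist}_{\mathcal D}(f,h)\ge\epsilon$ for all $h\in\mathcal C$. Its query complexity counts both queries and samples.

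Throughout the lower bound, $A\ge1$ is a constant, $k$ is even and sufficiently large, and $s$ is an integer with $k\le s\le k^A$. Set
$$\ell=\lceil6\log s\rceil,\qquad \rho=2^{-\ell},\qquad\gamma=1/24 .$$
We freely use that any quantity of the form $\mathrm{poly}(s)2^{-\Omega(k)}$ is at most $s^{-3}$.

A string in $\{0,1\}^k$ is *balanced* if its weight lies in $[k/4,3k/4]$. At most a $2e^{-k/8}$ fraction of strings are unbalanced. Write $z=(z',z'')$ for the two halves of $z$. For $\Delta:\{0,1\}^k\to\mathbb R$, let
$$\|\Delta\|=\sup\big\{\mathbb E_z[\Delta(z',z'')\phi(z')\psi(z'')]\ :\ \mathbb E\phi^2=\mathbb E\psi^2=1\big\},$$
where the expectations are uniform. This is an operator norm, so it is multiplicative under tensor products.

**Definition 2** (Spread set). For $G\subseteq\{0,1\}^k$, put $\Delta_G=\mathbf 1_G/\rho-1$. We call $G$ *spread* if $\|\Delta_G\|\le2^{-2\gamma k}$.

Always $|\Delta_G|\le1/\rho$. Taking $\phi=\psi=1$ shows that a spread set has density $\rho(1\pm2^{-2\gamma k})$.

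**Definition 3** ($d$-independent family). A distribution $\mathcal G$ over spread sets is *$d$-independent* if, for every set $Z$ of at most $d$ balanced strings and every $u\in\{0,1\}^k\setminus Z$,
$$\Pr_{G\sim\mathcal G}[Z\subseteq G,\ u\notin G]\ge(1-s^{-3})\rho^{|Z|}.$$

## 3 Hard instances for distribution-free testing

### 3.1 Problem Statement

Fix disjoint blocks $B_1,\dots,B_k\subseteq[n]$ of size $m$, and let $P=B_1\times\dots\times B_k$. For $p\in P$ and $x\in\{0,1\}^n$, put $x(p)=(x_{p_1},\dots,x_{p_k})$. A nonempty set $G$ and a point $p$ define an instance:

- the function is $f_{G,p}(x)=\mathbf 1_G(x(p))$;
- the distribution $\mathcal D_{G,p}$ is the equal mixture of the uniform distributions on $\{0,1\}^n$ and on $f_{G,p}^{-1}(1)$.

A *random $\mathcal G$-instance* has $G\sim\mathcal G$ and an independent uniform $p\in P$. Our main technical statement is that all $d$-independent families look alike.

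**Proposition 5.** *Suppose that $200\le d\le s$ and $\max\{k,2^{600d}\}\le m\le2^{600s}$. Let $q=\lfloor kd/(200\ell)\rfloor$. For every algorithm of query complexity at most $q$ there is a number $\theta$ such that, for every $d$-independent $\mathcal G$, the algorithm accepts a random $\mathcal G$-instance with probability $\theta\pm O(1/s)$.*

We prove it in Sections 4 and 5.

### 3.2 The Constructions

Let $\mathcal D_G$ be the equal mixture of the uniform distributions on $\{0,1\}^k$ and on $G$. The following lemma is proved in the appendix.

**Lemma 6.** *Let $\mathcal H$ be a set of at most $2^{s^2}$ Boolean functions on $k$ variables. Form $G$ by including each balanced string independently with probability $\rho$. With probability at least $1-\exp(-2^{k/4})$, all of the following hold:*

1. *every image of $G$ under a permutation of the coordinates is spread;*
2. *$\mathrm{dist}_{\mathcal D_G}(\mathbf 1_G,h)\ge1/2-1/k$ for every $h\in\mathcal H$;*
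3. *the image of $G$ under a uniformly random permutation is a $\lfloor k/(20\ell)\rfloor$-independent family.*

Let $\mathcal G_{\rm no}(\mathcal H)$ be the law of this random set conditioned on items 1 and 2. It is $s$-independent: for $|Z|\le s$, the probability in Definition 3 is at least
$$(1-\rho)\rho^{|Z|}-\exp(-2^{k/4})\ge(1-s^{-3})\rho^{|Z|}.$$

**Lemma 7.** *For every $d\le s$ there is a $d$-independent family in which every indicator $\mathbf 1_G$ has a circuit of size $O(k\ell+d\ell^2)$.*

*Proof.* Let $\mathbb F$ be the field of size $2^\ell$, and let $t=\lfloor k/(2\ell)\rfloor$. Read the first $t\ell$ bits of each half of $z$ as a vector in $\mathbb F^t$, and let $\langle z',z''\rangle$ be the inner product of these vectors. Choose a uniform $\mathbb F_2$-linear map $L:\{0,1\}^k\to\mathbb F$ and an independent uniform polynomial $Q$ over $\mathbb F$ of degree at most $d$. Put
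$$G=\{z:\langle z',z''\rangle=Q(Lz)\}.$$
A field multiplication costs $O(\ell^2)$ gates, which gives the size bound.

Summing over the nontrivial additive characters $\chi$ of $\mathbb F$, we have
$$\Delta_G(z)=\sum_{\chi}\chi(\langle z',z''\rangle)\,\chi(Q(Lz)).$$
By orthogonality, $\chi(\langle z',z''\rangle)$ has norm $2^{-t\ell/2}\le2^{\ell/2-k/4}$. Expand $\chi\circ Q$ in characters of $\mathbb F$. The absolute values of its coefficients sum to at most $2^{\ell/2}$. Each character of $Lz$ is a sign depending on $z'$ times a sign depending on $z''$, so multiplying by it preserves the norm. Hence $\|\Delta_G\|\le2^{2\ell-k/4}$, and $G$ is spread.

Finally, $L$ is injective on $Z\cup\{u\}$ except with probability $s^2\rho\le s^{-4}$. When it is injective, the values $Q(Lz)$ on this set are independent and uniform. The probability in Definition 3 is therefore at least $(1-s^{-4})(1-\rho)\rho^{|Z|}$. ∎

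### 3.3 Proofs of Theorems 1 and 2

We may assume that $k$ is even, by replacing $k$ with $k-1$ and $A$ with $A+1$.

For Theorem 1, set $s=k$ and $d_0=\lfloor k/(20\ell)\rfloor$. Fix a set $G_0$ satisfying items 1 and 3 of Lemma 6, and let $g=\mathbf 1_{G_0}$. Let $\mathcal G_{\rm yes}$ be a uniformly permuted copy of $G_0$. Let $\mathcal H$ consist of the at most $(k+2)^k$ functions obtained by replacing each variable of $g$ with one of $z_1,\dots,z_k,0,1$.

For Theorem 2, let $\mathcal G_{\rm yes}$ be the family of Lemma 7 with parameter $d_0=\lfloor cs/\ell^2\rfloor$. If the constant $c$ is small and $C$ is large, its circuits have size at most $s$. Let $\mathcal H$ consist of the $2^{O(s\log s)}$ functions computed by circuits of size at most $s$ with inputs $z_1,\dots,z_k,0,1$.

In both cases, every $\mathcal G_{\rm yes}$-instance belongs to the class being tested. Now consider a $\mathcal G_{\rm no}(\mathcal H)$-instance and any member $h$ of the class. Under $\mathcal D_{G,p}$, the string $x(p)$ has law $\mathcal D_G$ and is independent of the other coordinates. Every fixing of those coordinates turns $h$ into a member of $\mathcal H$. Thus
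$$\mathrm{dist}_{\mathcal D_{G,p}}(f_{G,p},h)\ge1/2-1/k\ge\epsilon.$$

Take
$$m=\min\{\lfloor n/k\rfloor,2^{600s}\},\qquad d=\min\{d_0,\lfloor(\log m)/600\rfloor\}.$$
Since $n\ge k^2$ and $k$ is large, Proposition 5 applies, and $d=\Omega(\min\{d_0,\log n\})$. Both families are $d$-independent, while a tester's acceptance probabilities on them differ by at least $1/3$. Its query complexity therefore exceeds $kd/(200\ell)$. ∎

## 4 Subroutines for simulating a tester

Fix the parameters of Proposition 5, and note that $q\le s^2$. A sample from $\mathcal D_{G,p}$ can be produced by tossing a coin and then either taking a uniform positive example or querying a uniform string. We may therefore assume that the algorithm receives independent uniform positive examples $X=(x^1,\dots,x^q)$ and then makes exactly $q$ queries. By averaging over its coins, it suffices to treat deterministic algorithms.

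We call $x^1(p),\dots,x^q(p)$ the *rows*. Let $\nu$ be the reference distribution in which $X$ and $p$ are independent and uniform. For $R\subseteq P$, write $\mathrm{vol}(R)=|R|/|P|$. Both subroutines below depend on $X$ but not on $G$.

### 4.1 Subroutine for answering queries

A *box* is a set $R_1\times\dots\times R_k$ with $R_v\subseteq B_v$.

**Algorithm 1** Answer$(X)$

Start with the box $P$ and run the algorithm on $X$. When it queries $y$ and the current box is $R$:

1. Choose $a\in[q]$ maximizing $\Pr_{p\in R}[y(p)=x^a(p)]$.
2. Split $R$ according to the first coordinate at which $y(p)$ and $x^a(p)$ differ, with one further part on which they are equal.
3. Answer $1$ on that last part and $0$ on the others. Continue separately on each nonempty part.

This partitions $P$ into at most $(k+1)^q$ final boxes. Each carries a sequence of queries $y^1,\dots,y^q$, their simulated answers, and a decision.

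Call $p$ *separated* if its rows are balanced and have pairwise Hamming distance at least $k/4$. Call $p$ *good* if it is separated and $y^j(p)$ is not a row for any query $y^j$ answered $0$ in its final box.

**Lemma 8.** *Under $\nu$, the point $p$ is good with probability at least $1-s^{-3}$.*

*Proof.* Under $\nu$ the rows are independent and uniform. Thus $p$ fails to be separated with probability at most $3q^2e^{-k/8}$.

Fix $X$, a current box $R$, its query $y$, the chosen index $a$, and an index $b\ne a$. We claim that
$$\Pr_{p\in R}[\,y(p)=x^b(p)\text{ and }p\text{ is separated}\,]\le e^{-k/16}.\tag{1}$$
Let $H$ be the Hamming distance between $y(p)$ and $x^a(p)$. Because $R$ is a box, $H$ is a sum of independent indicators.

*Case 1:* $\mathbb EH\ge k/16$. By the choice of $a$, the probability in (1) is at most $\Pr[H=0]\le e^{-\mathbb EH}$.

*Case 2:* $\mathbb EH<k/16$. The event in (1) implies $H\ge k/4$, which has probability at most $2^{-k/4}\,\mathbb E2^H\le2^{-k/4}e^{k/16}\le e^{-k/16}$.

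This proves (1). Sum over $b$, average over the boxes at each depth, and sum over the $q$ depths. The separated points that are not good have volume at most $q^2e^{-k/16}$. ∎

### 4.2 Subroutine for decomposing rectangles

Write $P=P'\times P''$ according to the two halves of the blocks. A *rectangle* is a set $R'\times R''$ with $R'\subseteq P'$ and $R''\subseteq P''$. Every box is a rectangle. For $S\subseteq[q]$, let $x^S(p')\in\{0,1\}^{k|S|/2}$ list the first halves of the rows indexed by $S$. Define $x^S(p'')$ similarly.

Put $D=288d$. A side $R'$ is *dense outside $I$* if, for every $S\subseteq[q]\setminus I$ with $1\le|S|\le D$ and every $\alpha$,
$$\Pr_{p'\in R'}[x^S(p')=\alpha]\le2^{-(1/2-\gamma)k|S|}.\tag{2}$$
The definition for $R''$ is the same. A *structured piece* is a nonempty rectangle $R$, together with a set $I$ of at most $d$ indices, such that the rows in $I$ are constant on $R$ and both sides are dense outside $I$.

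Call $X$ *typical* if, for every $v\in[k]$ and every $I\subseteq[q]$ with $|I|\le d+D$, each pattern in $\{0,1\}^I$ equals $(x^a_i)_{a\in I}$ for at most $2m2^{-|I|}$ coordinates $i\in B_v$.

Under $\nu$, each such count is binomial with mean $m2^{-|I|}\ge\sqrt m$. There are at most $k(2q+1)^{d+D}=\exp(O(\log^2m))$ counts. The Chernoff bound and $m\ge k$ give
$$\Pr_\nu[X\text{ is not typical}]\le\exp\big(O(\log^2m)-\sqrt m/3\big)\le s^{-3}.\tag{3}$$

**Lemma 9.** *If $X$ is typical, every rectangle can be partitioned into at most $2^{kd+1}$ structured pieces and a remainder of volume at most $2^{k+1-\gamma kd/2}$.*

*Proof.* Run the following procedure with $I=\emptyset$.

**Algorithm 2** Decompose$(R'\times R'',I)$

1. If $|I|>d$, add the rectangle to the remainder and return.
2. While $R'$ is nonempty and some $(S,\alpha)$ violates (2):
   - remove $T=\{p'\in R':x^S(p')=\alpha\}$ from $R'$;
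   - split $T\times R''$ according to $x^S(p'')$, and call Decompose on each nonempty part with index set $I\cup S$.
3. Perform step 2 with the two sides exchanged.
4. If the remaining rectangle is nonempty, output it with $I$.

In every call, the rows in $I$ are constant. Step 3 does not alter $R'$, so every output is structured.

A removal with $|S|=j$ deletes more than a $2^{-(1/2-\gamma)kj}$ fraction of the current side. Since $\ln|P'|\le300s^2$, a call makes at most $301s^2\,2^{(1/2-\gamma)kj}$ such removals on each side. Each removal creates at most $2^{kj/2}$ recursive calls.

Give a call with index set $I$ the weight $2^{-(1-\gamma/2)k|I|}$. The total weight of its children, divided by its own weight, is at most
$$\sum_{j\ge1}602s^2\,2^{-\gamma kj/2}\le\tfrac12 .$$
Hence all calls together have weight at most $2$. A call that outputs a piece has weight at least $2^{-kd}$, which bounds the number of pieces.

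A call that stops in step 1 has $d<|I|\le d+D$. By typicality, its rectangle has volume at most $(2\cdot2^{-|I|})^k$. This is at most $2^{k-\gamma kd/2}$ times its weight. Summing bounds the remainder. ∎

## 5 Analysis

### 5.1 Correlations with Rectangles

For a spread set $G$ and $S\subseteq[q]$, put $\Delta_S(p)=\prod_{a\in S}\Delta_G(x^a(p))$. Density will control these products for $|S|\le D$. For larger sets, define
$$\mathrm{err}(X,G)=\sum_{|S|>D}\ \max_{R\text{ a rectangle}}\big|\mathbb E_{p\in P}[\mathbf 1_R(p)\Delta_S(p)]\big|.$$

**Lemma 10.** *For every spread $G$ and every structured piece $(R,I)$,*
$$\mathbb E_{p\in P}\Big[\mathbf 1_R(p)\prod_{a\notin I}\big(1+\Delta_G(x^a(p))\big)\Big]\ge(1-s^{-3})\,\mathrm{vol}(R)-\mathrm{err}(X,G).$$

*Proof.* Expand the product as the sum of $\Delta_S$ over $S\subseteq[q]\setminus I$. The empty set contributes $\mathrm{vol}(R)$. Sets larger than $D$ contribute at least $-\mathrm{err}(X,G)$.

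Let $1\le|S|\le D$. Let $\phi$ and $\psi$ be the densities of $x^S(p')$ and $x^S(p'')$ with respect to the uniform distribution, when $p$ is uniform in $R$. They have mean $1$ and are bounded by $2^{\gamma k|S|}$, by (2). Thus $\mathbb E\phi^2,\mathbb E\psi^2\le2^{\gamma k|S|}$. Since $p'$ and $p''$ are independent,
$$|\mathbb E_{p\in R}\Delta_S(p)|\le\|\Delta_G\|^{|S|}\,2^{\gamma k|S|}\le2^{-\gamma k|S|}.$$
These bounds sum to at most $(1+2^{-\gamma k})^q-1\le s^{-3}$. ∎

**Lemma 11.** *For every spread $G$ and uniform $X$, we have $\mathbb E_X\,\mathrm{err}(X,G)\le2^{q+1-3kd}$.*

*Proof.* Fix $S$ with $|S|>D$, and let $\delta_S$ be its term in $\mathrm{err}(X,G)$. Two applications of Cauchy–Schwarz give
$$\delta_S^4\le\mathbb E_{p,r\in P}\big[\Delta_S(p',p'')\Delta_S(p',r'')\Delta_S(r',p'')\Delta_S(r',r'')\big].$$
Fix $p,r$, and let $W=\{v:p_v=r_v\}$. The samples are independent, so the expectation of the bracket over $X$ is $\beta_W^{|S|}$, where
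$$\beta_W=\mathbb E\big[\Delta_G(z',z'')\Delta_G(z',w'')\Delta_G(w',z'')\Delta_G(w',w'')\big].$$
Here $w$ is uniform, and $z$ is uniform subject to agreeing with $w$ on $W$.

Let $W',W''$ be the parts of $W$ in the two halves. For fixed $w$, set
$$\phi(z')=2^{|W'|}\,\mathbf 1[z'_{W'}=w'_{W'}]\,\Delta_G(z',w''),$$
and define $\psi(z'')$ symmetrically. The conditional expectation over $z$ equals $\Delta_G(w)\,\mathbb E[\Delta_G\phi\psi]$, with this last expectation uniform. Also $\mathbb E\phi^2\le2^{|W'|}\rho^{-2}$ and $\mathbb E\psi^2\le2^{|W''|}\rho^{-2}$. Hence
$$|\beta_W|\le\rho^{-3}\,2^{|W|/2-2\gamma k}.$$
This is at most $2^{-\gamma k}$ when $|W|\le\gamma k$. Otherwise we use $|\beta_W|\le\rho^{-4}$ and $\Pr_{p,r}[|W|>\gamma k]\le2^km^{-\gamma k}$. It follows that
$$\mathbb E_X\delta_S^4\le2^{-\gamma kD}+2^km^{-\gamma k}\rho^{-4q}\le2^{-12kd}+2^{k-25kd+kd/50}\le2^{1-12kd}.$$
Thus $\mathbb E_X\delta_S\le2^{1-3kd}$. Sum over the at most $2^q$ sets $S$. ∎

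### 5.2 Proof of Proposition 5

Let $\mu$ be the true joint law of $(X,p,G)$ for a random $\mathcal G$-instance. Since every $G$ in the support is spread,
$$\frac{\mu(X,p,G)}{\nu(X,p)\,\mathcal G(G)}=\prod_{a=1}^q\frac{\mathbf 1_G(x^a(p))}{|G|2^{-k}}\ge(1-s^{-3})\prod_{a=1}^q\big(1+\Delta_G(x^a(p))\big).\tag{4}$$
Let $C_j$ be the event that the $j$th simulated answer is correct, that is, equals $\mathbf 1_G(y^j(p))$. We claim that, for every $j\in[q]$ and every event $E$ determined by $X$ and the final box containing $p$,
$$\mu(E\cap C_j)\ge\nu(E)-O(s^{-3}).\tag{5}$$

**Partitioning.** Fix a typical $X$. Split every final box according to the value of $y^j(p)$. This gives at most
$$K=2^k(k+1)^q\le2^{k+kd/200}$$
boxes. Apply Lemma 9 to each of them. There are at most $K2^{kd+1}$ pieces in total. Since $d\ge200$, the remainders have total volume at most $K2^{k+1-kd/48}\le2^{-k}$.

**One piece.** Consider a piece $(R,I)$ that contains a good point. Its fixed rows form a set $Z$ of exactly $|I|$ balanced strings, and $u=y^j(p)$ is constant on $R$. Define an event $F$ about $G$ as follows.

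- If the $j$th answer is $0$, then $u\notin Z$ by goodness. Let $F$ be the event that $Z\subseteq G$ and $u\notin G$.
- If the $j$th answer is $1$, then $u$ is a row at every point of $R$. Let $F$ be the event that $Z\subseteq G$.

Under $\mu$ all rows lie in $G$. So in both cases, $p\in R$ and $F$ together imply $C_j$. In both cases, $d$-independence gives $\Pr_{\mathcal G}[F]\ge(1-s^{-3})\rho^{|I|}$.

On $F$, the factors indexed by $I$ on the right side of (4) have product $\rho^{-|I|}$ throughout $R$. Lemma 10 handles the remaining factors and gives
$$\frac{\mu(X,\ p\in R,\ C_j)}{\nu(X)}\ge(1-s^{-3})^3\,\mathrm{vol}(R)-\rho^{-d}\,\mathbb E_{G\sim\mathcal G}\,\mathrm{err}(X,G).\tag{6}$$

**Summing.** Sum (6) over the pieces that lie in $E$ and contain a good point. Then sum over typical $X$ with weights $\nu(X)$. By (3), Lemma 8 and the bound on the remainders, the volume terms total at least $\nu(E)-O(s^{-3})$. By Lemma 11, the error terms total at most
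$$K2^{kd+1}\cdot2^{\ell d}\cdot2^{q+1-3kd}\le2^{-kd}.$$
This proves (5).

Taking $E$ to be the whole space gives $\mu(C_j)\ge1-O(s^{-3})$ for every $j$. Since $q\le s^2$, all simulated answers are correct with probability $1-O(1/s)$. When this happens, the real execution coincides with the simulated one.

Let $\theta$ be the probability under $\nu$ that the simulated decision is to accept. It does not depend on $\mathcal G$. Apply (5) to simulated acceptance and to simulated rejection. The real algorithm accepts with probability at least $\theta-O(1/s)$ and rejects with probability at least $1-\theta-O(1/s)$. ∎

### 5.3 The Matching Upper Bound

We now prove Theorem 3. Since $|\mathcal C|\le Mn^k$, checking consistency with $O((k\log n+\log M)/\epsilon)$ samples is a valid tester, by the usual union bound.

For the other bound we follow the implicit-learning approach of [DLM+07, Bsh20]. An isomorphism class need not be closed under fixing variables to constants. We therefore move each undiscovered variable to a known representative of its block.

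We use the test of [PRS02], which makes $O(1)$ queries, always accepts literals, and rejects with probability at least $2/3$ any function at uniform distance more than $1/8$ from all literals. For each of the $M$ isomorphism classes, fix a *core*: one member, written as a function of its relevant variables.

**Algorithm 3** Testing a class of juntas

1. Assign each coordinate independently and uniformly to one of $10k^2$ blocks, and discard empty blocks. Fix a representative $c_B$ in each block $B$. For a set $\mathcal K$ of blocks, let $x[\mathcal K]$ equal $x$ on those blocks and equal the constant $x_{c_B}$ on every other block $B$.
2. Draw samples $x^1,\dots,x^N$, and set $\mathcal K=\emptyset$.
3. While some $a$ has $f(x^a)\ne f(x^a[\mathcal K])$, take the least such $a$. By deterministic binary search over blocks, find two strings with different values that differ only inside one block $B\notin\mathcal K$. Let $h_B$ be $f$ with the coordinates outside $B$ fixed as in these strings. Add $B$ to $\mathcal K$, and reject if $|\mathcal K|>k$.
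4. Run the literal test $O(\log k)$ times on each $h_B$. Reject if any run rejects.
5. For each $a$ and each $B\notin\mathcal K$, set $z^a_B=x^a_{c_B}$. For $B\in\mathcal K$, let $z^a_B$ be the majority of $O(\log(kN))$ values $h_B(u)\oplus h_B(u\oplus x^a_B)$, with independent uniform $u$.
6. Accept if and only if some core, under some injection of its variables into the blocks, has value $f(x^a)$ on $z^a$ for every $a$.

The query complexity is $O(kN\log(kN))$.

Suppose $f\in\mathcal C$. With probability at least $19/20$, its relevant variables lie in distinct blocks. Then at most $k$ blocks are added, every $h_B$ is a literal, and step 5 reads its variable exactly. The core of $f$, placed on the blocks that contain its variables, has value $f(x^a[\mathcal K])=f(x^a)$ on $z^a$. The algorithm accepts.

Suppose instead that $f$ is $\epsilon$-far from $\mathcal C$, and fix the partition. Except with probability $1/10$, step 4 is passed only if each $h_B$ is $1/8$-close to a literal, necessarily on a unique variable $i_B$. Each trial in step 5 then returns $x^a_{i_B}$ with probability at least $3/4$. So all the bits are correct except with probability $1/10$.

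Put $i_B=c_B$ for $B\notin\mathcal K$. The coordinates $i_B$ are distinct, so each of the at most $M(10k^2)^k$ hypotheses in step 6 defines a member of $\mathcal C$. These members are determined by the sequence of at most $k$ samples used for binary searches. As in sample compression [LW86], take a union bound over the indices of that sequence. The probability that some hypothesis agrees with all the other samples is at most
$$(N+1)^k\,M\,(10k^2)^k\,e^{-\epsilon(N-k)}\le1/10,$$
provided the constant in $N$ is large enough. The algorithm accepts with probability at most $3/10$. ∎

## 6 Conclusions

For constant $\epsilon$ and large dimension, distribution-free junta testing takes $\tilde\Theta(k)$ queries, while testing isomorphism to a worst-case $k$-junta takes $\tilde\Theta(k^2)$. Circuit size has the same quadratic behavior. Thus the factor $k$ paid per example by distribution-free implicit learning is necessary in general.

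Our lower bounds do not determine the dependence on $\epsilon$. It also remains open whether decision trees, formulas, or halfspaces on $k$ variables show a similar gap.

## Appendix

### A.1 Proof of Lemma 6

We apply Lemma 12 below to the independent bits $\mathbf 1_G(z)$, always with deviation $\tau=2^{-k/10}$. Let $T$ be the set of balanced strings.

*Item 1.* Write $\Delta_G=\Xi-\mathbf 1_{\overline T}$, where $\Xi=\mathbf 1_G/\rho-\mathbf 1_T$ has independent entries of mean zero. By Cauchy–Schwarz, $\|\mathbf 1_{\overline T}\|\le\sqrt2\,e^{-k/16}$.

For fixed unit vectors $\phi,\psi$, the squared differences of $\mathbb E_z[\Xi\phi\psi]$ sum to at most $2^{-k}\rho^{-2}$. Its absolute value therefore exceeds $\tau$ with probability at most
$$2\exp(-2\rho^22^{0.8k}).\tag{7}$$
Take a union bound over the $9^{2\cdot2^{k/2}}$ pairs supplied by Lemma 13 and over the $k!$ permutations. Outside the resulting event, every permuted copy of $\Delta_G$ has norm at most $2\tau+\sqrt2\,e^{-k/16}\le2^{-k/12}$.

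*Item 2.* For a Boolean function $h$, the quantity $|G\cap h^{-1}(1)|/(\rho2^k)$ has mean within $2e^{-k/8}$ of the uniform mean $\mathbb Eh$. It deviates from its mean by more than $\tau$ with probability at most (7). Take a union bound over $\mathcal H$ and the constant function $1$. Outside the resulting event, $|G|2^{-k}\le2\rho$ and $\mathbb E_{z\in G}h(z)\le\mathbb Eh+2^{-\Omega(k)}$ for all $h\in\mathcal H$. Hence
$$\mathrm{dist}_{\mathcal D_G}(\mathbf 1_G,h)\ge\tfrac12(\mathbb Eh-2\rho)+\tfrac12\big(1-\mathbb Eh-2^{-\Omega(k)}\big)\ge\tfrac12-\tfrac1k .$$

*Item 3.* Fix $Z$ and $u$ as in Definition 3, with $|Z|\le k/(20\ell)$. For a uniform permutation $\pi$ of the coordinates, let
$$Y=\Pr_\pi[\pi Z\subseteq G,\ \pi u\notin G].$$
Then $\mathbb E_GY\ge(1-\rho)\rho^{|Z|}$. Changing the membership of a balanced string $w$ changes $Y$ by at most $c_w=\Pr_\pi[w\in\pi(Z\cup\{u\})]$. Every balanced Hamming layer has at least $2^{k/2}$ points, so $c_w\le k2^{-k/2}$. Also $\sum_wc_w\le k$.

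Thus $Y$ deviates from its mean by more than $\tau$ with probability at most $2\exp(-2^{0.3k}/k^2)$. Take a union bound over the at most $2^{k^2}$ pairs $(Z,u)$. Since $\rho^{|Z|}\ge2^{-k/20}$, outside the resulting event we have $Y\ge(1-s^{-3})\rho^{|Z|}$ for every pair.

The three failure probabilities sum to at most $\exp(-2^{k/4})$ for large $k$. ∎

### A.2 Inequalities

**Lemma 12** ([McD89]). *Let $Y$ be a function of independent random variables, and suppose that changing the $i$th variable changes $Y$ by at most $c_i$. Then*
$$\Pr[|Y-\mathbb EY|\ge\tau]\le2\exp\Big(-2\tau^2\Big/\sum_ic_i^2\Big).$$

**Lemma 13** ([Ver18, Chapter 4]). *The unit sphere of an $r$-dimensional Euclidean space has a subset $\mathcal N$ of size at most $9^r$ such that the norm of every bilinear form is at most twice its largest absolute value on $\mathcal N\times\mathcal N$.*
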